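\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\x}[1]{\mathbf x^{(#1)}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi\ }

\title{The last dissenters reveal the hidden graph:\\ network recovery from incomplete voter model dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
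\maketitle

\begin{abstract}
We study the recovery of a directed \ER graph with average degree $d$, where $n^\delta\le d\le n^{1-\delta}$, from $M$ partly observed voter model trajectories. A fixed fraction of the vertices is polled once every $\tau$ rounds, and the other vertices are never seen. The goal is the whole graph, including the edges between unseen vertices. For complete observation of long trajectories, Du, Ha and Sol\'e-Pi located the threshold at $Mn\asymp d^2\log n$. We prove that for \emph{every} incomplete scheme of this kind the information-theoretic threshold is
\[
Mn=d^{3+o(1)}\,.
\]
Thus hiding one vertex costs as much, up to $d^{o(1)}$, as hiding $99\%$ of the vertices and $99\%$ of the rounds, and one trajectory suffices when $d\le n^{1/3-\varepsilon}$. The information about the unseen part of the graph is concentrated in the last $\widetilde O(n/d)$ rounds before consensus: without them, $d^{4-o(1)}$ rounds are needed. We also answer the question of Du, Ha and Sol\'e-Pi about choosing the initial opinions. Under complete observation, no adaptive choice gains more than a constant factor. When a constant fraction of the vertices is hidden, a fixed choice reduces the number of short trajectories needed from at least $d^{4-o(1)}$ to $d^{2+o(1)}$.
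\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and main results}

The \emph{voter model} is a basic model of imitation in a network. Each vertex of a directed graph $G^*$ on $[n]$ holds an opinion in $\{0,1\}$. In every round all vertices act simultaneously and independently, each copying the previous opinion of a uniformly chosen out-neighbor. We write $\x t\in\{0,1\}^n$ for the opinions at time $t$. Unless stated otherwise, $\x0$ is uniformly random.

Du, Ha and Sol\'e-Pi \cite{DHS25} determined how much of this process must be seen in order to learn $G^*$. For a directed \ER graph $G^*\sim\mathcal G(n,p)$ with $d=np$ polynomially large, and $M$ trajectories of length $T$, they showed that the threshold for exact recovery is $M\cdot\min\{T,n\}\asymp d^2\log n$. Their observer sees every vertex in every round. Opinions are more commonly measured by polling a panel from time to time, and then most of the process is missing. Can the network still be recovered, including the part that is never seen, and at what cost?

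We answer this question for the same random graph, assuming throughout that
\begin{equation}\label{eq-d}
n^\delta\le d\le n^{1-\delta}
\end{equation}
for a fixed $\delta>0$. Fix $\rho>0$ and an integer $\tau\ge1$. An \emph{observation scheme} consists of $\tau$ and a deterministic \emph{panel} $S\subseteq[n]$ with $|S|\ge\rho n$. In each of the $M$ trajectories, the observer sees only
\[
x_i^{(t)}\,,\qquad i\in S\,,\quad t\in\{0,\tau,2\tau,\dots\}\,,\quad t\le T\,.
\]
The scheme is \emph{complete} if $S=[n]$ and $\tau=1$, and \emph{incomplete} otherwise. The names of the hidden vertices cannot be learned from these data. We therefore say that an estimator \emph{recovers} $G^*$ if its output is isomorphic to $G^*$ by a map that fixes each vertex of $S$. Probabilities in the theorems are over both the graph and the trajectories.

Our first result shows that the entire graph can be recovered under any scheme, if the trajectories are long enough to reach consensus.

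\begin{theorem}\label{thm-main}
Fix $\varepsilon>0$ and consider any observation scheme. If $T\ge n\log n$ and
\[
Mn\ge d^{3+\varepsilon}\,,
\]
then there is an estimator that recovers $G^*$ with probability $1-o(1)$.
\end{theorem}

The second result shows that the exponent $3$ is optimal as soon as anything is missing. It allows \emph{adaptive initialization}: the initial state of each trajectory, at all $n$ vertices, may be any function of the earlier observations and of independent randomness.

\begin{theorem}\label{thm-negative}
Consider any incomplete scheme and any adaptive initialization. If $T\ge1$ and
\[
M\cdot\min\{T,n/d\}\le d^2/(\log n)^8\,,
\]
then every estimator recovers $G^*$ with probability $o(1)$. In particular, this holds for every $T$ if $Mn\le d^3/(\log n)^8$.
\end{theorem}

The threshold is therefore $Mn=d^{3+o(1)}$ for all incomplete schemes. It is the same whether one vertex is hidden or a panel of $n/100$ vertices is polled every hundredth round.

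The reason lies in the end of the trajectory. Du, Ha and Sol\'e-Pi ask whether the final phase before consensus carries much more information than the rest, and their lower bound indicates that under complete observation it does not \cite[Section~1.2]{DHS25}. With hidden vertices it does. In the \emph{truncated experiment}, we stop watching a trajectory at time $T$, or earlier if the minority opinion is held by less than a fraction $(\log n)^4/d$ of the panel. This rule discards about $n/d$ rounds, up to logarithms, out of order $n$.

\begin{theorem}\label{thm-truncated}
Let $\tau=1$ and $\rho n\le|S|\le(1-\rho)n$, and consider the truncated experiment.
\begin{enumerate}
\item[(a)] If $M\cdot\min\{T,n\}\le d^4/(\log n)^5$, then every estimator recovers $G^*$ with probability $o(1)$.
\item[(b)] If $d\le n^{1/3-\delta}$, $T\ge T_0(\delta)$ and $M\cdot\min\{T,n\}\ge d^4(\log n)^{11}$, then a polynomial-time algorithm recovers $G^*$ with probability $1-o(1)$.
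\end{enumerate}
\end{theorem}

So a fraction of about $1/d$ of the rounds is worth about $d$ times as much as all the others together. The table summarizes the situation for long trajectories, with subpolynomial factors omitted.

\begin{center}
\begin{tabular}{l|c|c}
Observations & Threshold for $Mn$ & One trajectory suffices up to\\ \hline
Complete \cite{DHS25} & $d^2$ & $d=n^{1/2}$\\
Incomplete (Theorems~\ref{thm-main} and~\ref{thm-negative}) & $d^3$ & $d=n^{1/3}$\\
Truncated, as in Theorem~\ref{thm-truncated} & $d^4$ & $d=n^{1/4}$
\end{tabular}
\end{center}

Finally, \cite[Section~1.4]{DHS25} asks whether a deterministic, biased or adaptive initialization can change the threshold. Under \eqref{eq-d}, the answer depends on whether some vertices are hidden.

\begin{theorem}\label{thm-init}
\begin{enumerate}
\item[(a)] There is $c=c(\delta)>0$ such that the following holds for large $n$, for the complete scheme and any adaptive initialization. If $M\cdot\min\{T,n\}\le cd^2\log n$, then every estimator recovers $G^*$ with probability at most $0.1$.
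\item[(b)] Fix $\varepsilon>0$. There is a deterministic initial state such that, for any observation scheme, $G^*$ can be recovered with probability $1-o(1)$ whenever $T\ge T_0(\delta,\tau)$ and $M\cdot\min\{T,n/d\}\ge d^{2+\varepsilon}$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm-negative}. When $T$ is a large constant, truncation has no effect on uniformly initialized trajectories, with high probability. In the setting of Theorem~\ref{thm-truncated}, the uniform initialization then needs at least $d^{4-o(1)}$ trajectories, while the best initialization needs $d^{2+o(1)}$.

The estimator in Theorems~\ref{thm-main} and~\ref{thm-init}(b) uses exhaustive search. Our only efficient algorithm is the one in Theorem~\ref{thm-truncated}(b).

\subsection{Background and related work}

\textbf{Inference from the voter model}. On rapidly mixing graphs, the consensus time and the opinion density follow mean-field laws \cite{Oli13,CCC16}. The closest work to ours is \cite{DHS25}. We borrow from it the notion of an admissible graph, and the idea of passing from the global opinion density to local densities by conditioning on the state a few rounds earlier. Vojnovic and Zhou \cite{VZ22} bound the error of likelihood-based estimates of the interaction matrix from fully observed trajectories. Benjamini, Helman Tov and Zhukovskii \cite{BHZ22} study which graphs can be distinguished by local observations of the \emph{noisy} voter model, which is never absorbed.

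\noindent\textbf{Learning from partially observed dynamics}. Algorithms for learning graphical models from dynamics, such as those of \cite{BGS18,GMM25}, observe all vertices. For linear dynamics with latent vertices, the work surveyed in \cite{MSS20} recovers the subgraph on the \emph{observed} vertices of an \ER graph, and \cite{JS12} treats a small number of latent factors. The latent part itself is recovered in \cite{SEKZ18} when it is a directed tree. Sparse random graphs are reconstructed approximately from path measurements between few participants in \cite{AHK13}. We know of no earlier threshold for recovering the unobserved part of a network from the voter model.

\noindent\textbf{Layerwise learning}. Arora, Bhaskara, Ge and Ma \cite{ABGM14} learn sparse random deep networks one layer at a time. They find the groups of units with a common parent, infer the values of the parents, and repeat. We follow this outline, and the clique-finding step in Section~\ref{sec-truncated} is a version of their graph recovery problem. In their model an active unit affects all its children, so pairs or triples of units are informative. A voter is copied by only $O(1)$ of its $d$ followers in a given round. At our threshold, a typical pair of followers never copies it together while it holds the rare opinion, so a different statistic is needed.

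\subsection{Heuristics and challenges}

\textbf{Interpretation of the exponents}. Suppose that both opinions are common. An edge $a\to b$ shifts the mean of $x_a^{(t+1)}$ by about $1/d$, so a fully observed round gives information $d^{-2}$ about it. If the opinion at an endpoint is missing, it must be guessed from the neighbors. Each of the $d$ neighbors gives information $d^{-2}$ about that opinion, so only a fraction $1/d$ of its variance can be explained. Each missing endpoint therefore costs a factor $d$. This suggests that an edge between hidden vertices requires $d^4$ rounds.

Now suppose that the minority, whose members we call \emph{dissenters}, has density $\theta=\gamma/d$, where $\gamma$ is a small negative power of $n$. If $k$ is not a dissenter, the probability that $q$ of its followers dissent in the next round is $O(\gamma^q)$. If $k$ is a dissenter, this probability is a positive constant. For a large constant $q$, seeing $q$ dissenting followers is thus nearly conclusive evidence about $k$. Missing opinions now cost only constant factors.

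An edge transmits dissent at rate $\theta/d$, and a trajectory spends about $n\theta$ rounds at density $\theta$. The edge is therefore witnessed about $Mn\theta^2/d\approx Mn/d^3$ times.

\noindent\textbf{Key challenges in the analysis}. This argument presupposes that we know the followers of $k$, and they have to be found from the same scarce data. For the lower bounds, the observed process is not Markov, and its likelihood is a sum over all hidden histories.

\subsection{Technical overview}

To find the sets of followers, we count for each set $U$ of the right size the polls in which $U$ contains at least $q$ dissenters. The probability of this event is, up to a small error, a sum over $k$ of a superlinear function of the overlap between $U$ and the followers of $k$ (Lemma~\ref{lem-rich}). Its near-maximizers are therefore approximately the sets of followers, and a second batch of polls makes them exact.

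Once these sets are known, each poll gives a random sample of the dissenters \emph{one round earlier}, at all $n$ vertices (Lemma~\ref{lem-view}). We apply the same procedure to these inferred polls and obtain the adjacency matrix, up to separate permutations of its rows and columns. Rigidity of the random graph determines the permutations.

For the lower bounds we delete one edge. We do so in stages, one for each residue class of the time modulo $3$. In each stage we reveal the whole process, apart from one or two opinions at each affected transition. The likelihood ratio then factorizes into explicit terms (Lemma~\ref{lem-block}). The rounds close to consensus are controlled by an entropy bound on their number.

\subsection{Extensions and further questions}

The main open question is computational. Finding a set of followers resembles finding a planted dense subgraph, and we expect that no polynomial-time algorithm attains the threshold of Theorem~\ref{thm-main} when a constant fraction of the vertices is hidden. We do not prove this. It would contrast with the absence of a statistical-computational gap in \cite{DHS25}. It would also be interesting to determine the factor $d^{o(1)}$, and to find the threshold for panels of size $n^{1-\Omega(1)}$.

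\section{Preliminaries}

Let $\N_i$ be the out-neighborhood of $i$, let $d_i=|\N_i|$, and let $\F_k=\{i:i\to k\}$ be the set of \emph{followers} of $k$. Put $P(i,k)=\mathbf 1\{i\to k\}/d_i$, let $J$ be the all-ones matrix, and set $\lambda=(\log n)/\sqrt d$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\delta,\rho,\tau,\varepsilon$, and $n$ is large. We write w.h.p.\ for ``with probability $1-o(1)$'' and w.o.p.\ for ``with probability $1-n^{-\omega(1)}$''.

\subsection{Properties of random graphs}

A \emph{walk} may traverse edges in either direction. It is \emph{non-backtracking} if it never uses the same directed edge in two consecutive steps.

\begin{definition}\label{def-admissible}
The graph $G^*$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] All in-degrees and out-degrees are within $\lambda d$ of $d$, and each $|\F_k\cap S|$ is within $\lambda d$ of $d|S|/n$.
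\item[(ii)] $\|P-J/n\|_{\rm op}\le3\lambda$.
\item[(iii)] For $1\le\ell\le5$, any two (possibly equal) vertices are joined by at most $n^{\delta/10}(1+d^\ell/n)$ non-backtracking walks of length $\ell$.
\item[(iv)] Suppose that $\varphi:S\to[n]$ is injective, $\psi$ is a permutation of $[n]$, and $i\to k\iff\varphi(i)\to\psi(k)$ for all $i\in S$ and $k\in[n]$. Then $\varphi$ and $\psi$ fix every point.
\item[(v)] If $d\le n^{1/3}$, there are no eight vertices of which every two, but no three, have a common out-neighbor.
\end{enumerate}
\end{definition}

We show in Appendix~\ref{app-admissible} that $G^*\sim\mathcal G(n,p)$ is admissible w.h.p. Unless stated otherwise, $G^*$ is from now on a fixed admissible graph, and all estimates are uniform over such graphs. With $\kappa=2n^{-0.9\delta}$, Property (iii) gives
\begin{equation}\label{eq-codegree}
|\F_k\cap\F_l|\le\kappa d\quad(k\ne l)\,,\qquad \max_{i,k}P^2(i,k)\lesssim\kappa/d\,.
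\end{equation}

\subsection{Basic estimates for the dynamics}

The lower bounds use transition rules that vary with time. Call a stochastic matrix $Q$ \emph{regular} if its entries are at most $2/d$, its column sums are within $3\lambda$ of $1$, and $\|Q-J/n\|_{\rm op}\le4\lambda$. The matrix $P$ is regular, and so is the corresponding matrix for $G^*$ with one edge deleted. For regular $Q$ and any vector $\nu$,
\begin{equation}\label{eq-l2}
\max\{\|\nu Q\|_2,\|Q\nu\|_2\}\le n^{-1/2}\Big|\sum_i\nu_i\Big|+4\lambda\|\nu\|_2\,.
\end{equation}
Let $L=\lceil40/\delta\rceil$. Applying \eqref{eq-l2} to vectors with sum zero, we see that any two rows of a product of $L$ regular matrices differ by at most $n^{-10}$ in each entry. The column sums of the product are $1+O(\lambda)$, so all its entries are $(1+O(\lambda))/n$. Both conclusions extend to longer products, whose rows are averages of such rows.

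The next two lemmas concern any deterministic sequence $Q_0,Q_1,\dots$ of regular matrices. Given the past, the coordinates of $\x{t+1}$ are independent Bernoulli variables with means $Q_t\x t$. The proofs are in Appendix~\ref{app-dynamics}.

\begin{lemma}\label{lem-local}
Let $\x0$ be fixed, with a fraction $\theta$ of ones. Let $L\le\ell=O(1)$ and $\nu\in[0,\infty)^n$. Then $\mu:=\E[\nu\cdot\x\ell]=(1+O(\lambda))\theta\|\nu\|_1$, and w.o.p.
\[
|\nu\cdot\x\ell-\mu|\lesssim\sqrt{\mu\|\nu\|_\infty}\,\log n+\|\nu\|_\infty(\log n)^2\,.
\]
In particular, w.o.p.\ $\nu\cdot\x\ell\lesssim\theta\|\nu\|_1+\|\nu\|_\infty(\log n)^2$. For the uniform initialization, the same holds with $\theta=1/2$ for all $0\le\ell=O(1)$.
\end{lemma}

\begin{lemma}\label{lem-time}
Suppose that the minority opinion has initial density $\theta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] The expected time to consensus is $O(n\theta\log(1/\theta))$.
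\item[(b)] With probability $1-O(1/\log n)$, the density of this opinion stays in $[0.9\theta,1.1\theta]$ up to time $n\theta/\log n$.
\end{enumerate}
For the uniform initialization, w.o.p.\ the density of ones is $1/2+o(1)$ up to time $n/(\log n)^3$.
\end{lemma}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-positive}

We may assume that $\varepsilon\le1$ and, by discarding data, that $M\le n^4$ and $T\le n^2$. Set
\[
\beta=\frac{\varepsilon\delta}{10}\,,\qquad\gamma=n^{-\beta}\,,\qquad\theta_*=\frac\gamma d\,,\qquad q=\Big\lceil\frac{100}\beta\Big\rceil\,,\qquad K=\Big\lceil\frac{d^2}{\gamma^2}\Big\rceil\,.
\]
Then $\lambda$, $\kappa$ and $1/d$ are all at most $\gamma^4$, and $n\theta_*\ge n^{\delta/2}$. Let $L_*$ be the least multiple of $\tau$ that is at least $L+3$.

Let $j\ge1$ and $(j+1)L_*\le T$. The part of a trajectory between times $jL_*$ and $(j+1)L_*$ is a \emph{sample} if, at time $jL_*$, the fraction of the panel holding the panel's minority opinion lies in $[\theta_*/2,2\theta_*]$. Within a sample we rename that opinion $1$ and count time from $0$ to $L_*$. We write $X_s$ for the set of vertices with opinion $1$ at time $s$, and $\mathcal F_s$ for the history up to that time. The observer knows which segments are samples, and sees $X_{L_*}\cap S$ for each of them.

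\subsection{The recovery algorithm}

The following subroutine is used twice. Its input is a ground set $D$ and a subset $Y\subseteq D$ for each of $2K$ samples.

\begin{algorithm}[H]
\caption{\textsc{Peel}}\label{alg-peel}
\begin{algorithmic}[1]
\State Let $u=\lfloor d|D|/n\rfloor$. For each $U\subseteq D$ of size $u$, let $R(U)$ be the number of the first $K$ samples with $|U\cap Y|\ge q$.
\State Accept $U$ if $R(U)\ge(1-\gamma^{1/5})\max_{U'}R(U')$.
\State Choose a maximal collection of accepted sets whose pairwise symmetric differences have size at least $u$.
\State For each chosen $U$ and each $i\in D$, let $R(i,U)$ be the number of the last $K$ samples with $i\in Y$ and $|(U\setminus\{i\})\cap Y|\ge q$.
\State \textbf{Return} the sets $\{i\in D:R(i,U)\ge\gamma^{-1/2}\}$, one for each chosen $U$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Recovering $G^*$}\label{alg-main}
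\begin{algorithmic}[1]
\State Run \textsc{Peel} on the first $2K$ samples, with $D=S$ and $Y=X_{L_*}\cap S$. Call the output $V_1$.
\State Run \textsc{Peel} on the next $2K$ samples, with $D=V_1$ and $Y=\{E\in V_1:|E\cap X_{L_*}|\ge q\}$. Call the output $V_2$.
\State Find an injection $\varphi:S\to V_1$ and a bijection $\psi:V_1\to V_2$ such that $i\in E\iff\varphi(i)\in\psi(E)$ for all $i\in S$ and $E\in V_1$.
\State \textbf{Return} the graph on $V_1$ with $E\to E'$ if and only if $E\in\psi(E')$, where $\varphi(i)$ is given the name $i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-algorithm}
For any initialization, if there are at least $4K$ samples w.h.p., then Algorithm~\ref{alg-main} recovers $G^*$ w.h.p.
\end{proposition}

We first compare the panel with the population. Apply Lemma~\ref{lem-local} from time $(j-1)L_*$ to each opinion, with $\nu$ uniform on $S$ and with $\nu$ uniform on $[n]$. Since $n\theta_*\ge n^{\delta/2}$, w.o.p.\ the following holds in all trajectories and at all times $jL_*$ with $j\ge1$:
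\begin{equation}\label{eq-panel}
\text{an opinion of density $\theta$ is held by a fraction $\theta+o(\theta+\theta_*)$ of the panel.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-main} assuming Proposition~\ref{prop-algorithm}]
In one trajectory, consider the first time at which the minority density is at most $\theta_*$. By Lemma~\ref{lem-time}(a), this time is w.h.p.\ at most $\frac12n\log n$. If an opinion has $m\ge n\theta_*$ holders, then its number of holders in the next round is a sum of independent Bernoulli variables with mean $(1+O(\lambda))m$, and so is $(1+o(1))m$ w.o.p. The minority density at our first time is therefore $(1+o(1))\theta_*$ w.h.p.

By Lemma~\ref{lem-time}(b) and \eqref{eq-panel}, the trajectory w.h.p.\ contains $\Omega(n\theta_*/\log n)$ samples. By Markov's inequality, w.h.p.\ at least half of the trajectories do so. Since $Mn\ge d^3\gamma^{-10}$, the total is $\Omega(d^2\gamma^{-9}/\log n)$, which exceeds $4K$.
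\end{proof}

\subsection{Analysis of the recovery algorithm}

We run the trajectories one after another and order the samples in time. For the analysis, replace any of the first $4K$ samples that is missing, or whose initial density lies outside $[\theta_*/4,4\theta_*]$, by an independent run started with $\lfloor n\theta_*\rfloor$ ones. By \eqref{eq-panel}, w.h.p.\ no replacement is made. Each replacement is decided before the sample starts to evolve. Hence, given the past, each sample is a run of $L_*$ steps from a fixed state with some density $\theta\in[\theta_*/4,4\theta_*]$.

We begin with one such sample. For $U\subseteq[n]$ put
\[
w_U(k)=\sum_{i\in U}P(i,k)=(1+O(\lambda))\,\frac{|U\cap\F_k|}d\,.
\]
Then $\|w_U\|_1=|U|$. Given $\mathcal F_{s-1}$, the count $|U\cap X_s|$ is a sum of independent Bernoulli variables with mean $w_U\cdot\x{s-1}$. By Lemma~\ref{lem-local} and \eqref{eq-codegree}, w.o.p.
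\begin{equation}\label{eq-small}
(P\x s)_i\lesssim\frac{(\log n)^2}d\quad\text{and}\quad(P^2\x s)_i\lesssim\frac\gamma d\qquad\text{for all $i\in[n]$ and $L\le s\le L_*$}\,.
\end{equation}

We use two facts about a sum $Z$ of independent Bernoulli variables with parameters $a_i$ and mean $\mu$. Le Cam's inequality \cite{LeC60} states that $\TV(Z,\operatorname{Poi}(\mu))\le\sum_ia_i^2$. A union bound gives $\Pb[Z\ge q]\le\mu^q$, so
\begin{equation}\label{eq-rare}
\mu\le\gamma^{1/6}\quad\Longrightarrow\quad\Pb[Z\ge q]\le n^{-16}\,.
\end{equation}
Let $f(\mu)=\Pb[\operatorname{Poi}(\mu)\ge q]$. Then $f(\mu)\le\mu$, and $f(\mu)/\mu^2=\sum_{j\ge q}e^{-\mu}\mu^{j-2}/j!$ is increasing on $(0,2]$.

\begin{definition}
Let $\alpha\in(0,1]$ be bounded away from $0$. A random set $Y\subseteq D$ determined by the sample is an \emph{$\alpha$-view of $X_s$ on $D$} if $\Pb[Y\not\subseteq X_s]\le n^{-10}$ and, w.o.p., the history $\mathcal F_s$ has the following property. For every $A\subseteq X_s\cap D$ with $|A|\le(\log n)^3$, the conditional law of $Y\cap A$ is within total variation distance $O(\gamma(\log n)^3)$ of the law obtained by keeping each element of $A$ independently with probability $\alpha$.
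\end{definition}

The poll $X_{L_*}\cap S$ is a $1$-view of $X_{L_*}$ on $S$. The next lemma shows that it also gives a view of the preceding round at every vertex.

\begin{lemma}\label{lem-view}
The set $Y=\{k:|\F_k\cap S\cap X_{L_*}|\ge q\}$ is an $f(|S|/n)$-view of $X_{L_*-1}$ on $[n]$.
\end{lemma}

\begin{proof}
Let $s=L_*-1$ and $E_k=\F_k\cap S$. We have $w_{E_k}(k)=|S|/n+O(\lambda)$, and $w_{E_k}(l)\le2\kappa$ for $l\ne k$. Apply Lemma~\ref{lem-local} to $w_{E_k}$ with its $k$-th coordinate removed. It shows that w.o.p.
\[
w_{E_k}\cdot\x s=\frac{|S|}n\,x_k^{(s)}+O(\gamma)\qquad\text{for all }k\,.
\]
Condition on a history $\mathcal F_s$ for which this and \eqref{eq-small} hold at time $s$. By \eqref{eq-rare}, each $k\notin X_s$ lies in $Y$ with probability at most $n^{-16}$. This gives the first requirement.

Now let $A\subseteq X_s$ with $|A|\le(\log n)^3$. At most $|A|^2\kappa d$ vertices lie in two of the sets $E_k$, $k\in A$. The expected number of these in $X_{s+1}$ is $O(\kappa(\log n)^8)=O(\gamma)$. After we remove them, the counts $|E_k\cap X_{s+1}|$, $k\in A$, are independent. By Le Cam's inequality, each is within distance $O(\gamma)$ of $\operatorname{Poi}(|S|/n)$. This gives the second requirement.
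\end{proof}

In the next two statements, $D\in\{S,[n]\}$, $s\in\{L_*-1,L_*\}$, and $Y$ is an $\alpha$-view of $X_s$ on $D$. For $U\subseteq D$ define
\[
H(U)=\{k:w_U(k)\ge\sqrt\gamma\}\,,\qquad g(U)=\sum_{k\in H(U)}f(\alpha w_U(k))\,.
\]

\begin{lemma}\label{lem-rich}
For every $U\subseteq D$ with $|U|\le d$, we have $\sum_{k\in H(U)}w_U(k)\le|U|/d+O(\gamma)$ and
\[
\Pb[|U\cap Y|\ge q]=\theta\,\big(g(U)+O(\gamma^{1/3})\big)\,.
\]
\end{lemma}

\begin{proof}
Write $w=w_U$ and $H=H(U)$. For $H'\subseteq H$, inclusion-exclusion and \eqref{eq-codegree} give
\[
\sum_{k\in H'}w(k)\le(1+O(\lambda))\big(|U|/d+|H'|^2\kappa\big)\,.
\]
A subset $H'$ of size $\lceil2\gamma^{-1/2}\rceil$ would violate this bound. Hence $|H|\lesssim\gamma^{-1/2}$, and the choice $H'=H$ proves the first claim.

Let $B=\sum_{k\notin H}w(k)x_k^{(s-1)}$. Lemma~\ref{lem-local} gives $B\le\gamma^{1/6}$ w.o.p. By \eqref{eq-small}, w.o.p.
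\[
\E[B\mid\mathcal F_{s-2}]\le\sum_{i\in U}(P^2\x{s-2})_i\lesssim\gamma\,.
\]
The coordinates of $\x{s-1}$ are independent given $\mathcal F_{s-2}$, and each has unconditional mean $(1+O(\lambda))\theta$. So for distinct $k,l\in H$,
\begin{equation}\label{eq-joint}
\E\big[x_k^{(s-1)}B\big]\lesssim\theta\gamma\,,\qquad\E\big[x_k^{(s-1)}x_l^{(s-1)}\big]\lesssim\theta(\log n)^2/d\,.
\end{equation}

We split the event $|U\cap Y|\ge q$ according to $H\cap X_{s-1}$. The case where this set is empty contributes $O(n^{-10})$, by \eqref{eq-rare}. The second bound in \eqref{eq-joint}, summed over all pairs, is $O(\theta\gamma)$. So the case of two or more elements contributes $O(\theta\gamma)$, and
\[
\sum_{k\in H}\big|\Pb[H\cap X_{s-1}=\{k\}]-\theta\big|\lesssim\theta\gamma\,.
\]

Suppose finally that $H\cap X_{s-1}=\{k\}$. Outside an event of probability $n^{-\omega(1)}$, Le Cam's inequality and \eqref{eq-small} show that the law of $|U\cap X_s|$ given $\mathcal F_{s-1}$ is within $O(B+\gamma)$ of $\operatorname{Poi}(w(k))$. Also $|U\cap X_s|\le(\log n)^3$ w.o.p., by Lemma~\ref{lem-local}. We may therefore apply the definition of a view to $A=U\cap X_s$. Thinning turns $\operatorname{Poi}(w(k))$ into $\operatorname{Poi}(\alpha w(k))$, so by \eqref{eq-joint} this case contributes
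\[
\Pb[H\cap X_{s-1}=\{k\}]\,f(\alpha w(k))+O\big(\theta\gamma(\log n)^3\big)\,.
\]
Summing over the $O(\gamma^{-1/2})$ elements of $H$ completes the proof.
\end{proof}

\begin{proposition}\label{prop-peel}
Given such views for $2K$ consecutive samples, \textsc{Peel} returns the family $\{\F_k\cap D:k\in[n]\}$ w.o.p.
\end{proposition}

\begin{proof}
\emph{The first batch.} We use Freedman's inequality \cite{Fre75} in the following form. If adapted events have successive conditional probabilities with sum at most $V$, then the number that occur differs from this sum by more than $y$ with probability at most $2\exp(-y^2/(2V+2y))$.

Let $\Sigma\asymp K\theta_*$ be the sum of the initial densities of the first $K$ samples. Since $g(U)\le2$, we can take $V=O(K\theta_*)$ and $y=\gamma^{1/4}K\theta_*$. The exponent is then $\Omega(d\gamma^{-1/2})$, and there are at most $n^d$ sets $U$. By Lemma~\ref{lem-rich}, w.o.p.
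\begin{equation}\label{eq-uniform}
R(U)=\Sigma\cdot\big(g(U)+O(\gamma^{1/4})\big)\qquad\text{for all $U\subseteq D$ of size $u$}\,.
\end{equation}

Let $r=|D|/n\ge\rho$. By Lemma~\ref{lem-rich}, the weights on $H(U)$ have sum at most $r'=r+O(\gamma)$. Since $f(\mu)/\mu^2$ is increasing,
\begin{equation}\label{eq-convex}
g(U)\le\frac{f(\alpha r')}{r'^2}\sum_{k\in H(U)}w_U(k)^2\le f(\alpha r)\,\frac{\max_kw_U(k)}r+O(\gamma)\le f(\alpha r)+O(\gamma)\,.
\end{equation}
On the other hand, if $U$ contains or is contained in $\F_k\cap D$, then $w_U(k)=r+O(\lambda)$ and $g(U)\ge f(\alpha r)-O(\gamma)$. The number $f(\alpha r)$ is bounded away from $0$, so by \eqref{eq-uniform} every such $U$ is accepted.

Conversely, \eqref{eq-uniform} and \eqref{eq-convex} show that every accepted $U$ has $w_U(k)\ge r-O(\gamma^{1/5})$ for some $k$. This means that
\begin{equation}\label{eq-close}
|U\,\triangle\,(\F_k\cap D)|\lesssim\gamma^{1/5}d\,.
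\end{equation}
For distinct $k$, the sets $\F_k\cap D$ have symmetric differences of size $(2-o(1))u$. Step 3 therefore chooses exactly one set satisfying \eqref{eq-close} for each $k$.

\emph{The second batch.} Condition on the first batch. Fix $k$, the corresponding chosen set $U$, and $i\in D$. Put $U'=U\setminus\{i\}$. By \eqref{eq-close}, $w_{U'}(k)=r+o(1)$, and $w_{U'}(l)\lesssim\gamma^{1/5}$ for $l\ne k$. Let $\mathcal E$ be the event, in one sample, that $i\in Y$ and $|U'\cap Y|\ge q$.

Suppose that $i\notin\F_k$. By Lemma~\ref{lem-local}, w.o.p.\ $\sum_{l\ne k}w_{U'}(l)x_l^{(s-1)}\le\gamma^{1/6}$. By \eqref{eq-rare}, up to probability $O(n^{-10})$ the event $\mathcal E$ forces $k\in X_{s-1}$ and $i\in X_s$. These two events are independent given $\mathcal F_{s-2}$, because $k\notin\N_i$. Thus \eqref{eq-small} gives
\[
\Pb[\mathcal E]\le\E\big[(P\x{s-2})_k\,(P^2\x{s-2})_i\big]+O(n^{-10})\lesssim\theta\gamma/d\lesssim\gamma^2/d^2\,.
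\]

Suppose that $i\in\F_k$. The following three events are independent: $k\in X_{s-1}$; the vertex $i$ copies $k$ at time $s$; at least $q$ members of $U'$ copy $k$ at time $s$. Their probabilities are $\Omega(\theta)$, $\Omega(1/d)$ and $\Omega(1)$. When they occur, $Y$ contains $i$ and $q$ specified such members with probability at least $\alpha^{q+1}-o(1)$. Hence $\Pb[\mathcal E]\gtrsim\gamma/d^2$.

These bounds hold conditionally on all earlier samples. In the first case, $R(i,U)$ is therefore dominated by a binomial variable with mean $O(1)$. In the second, it dominates one with mean $\Omega(1/\gamma)$. Chernoff's bound and a union bound over $(i,k)$ show that Step 5 is correct w.o.p.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-algorithm}]
By Proposition~\ref{prop-peel}, w.h.p.\ the map $h_1(k)=\F_k\cap S$ is a bijection from $[n]$ to $V_1$. Under this bijection, the input of Step 2 consists of the views in Lemma~\ref{lem-view}. By Proposition~\ref{prop-peel} again, w.h.p.\ the map $h_2(k)=\{h_1(i):i\in\F_k\}$ is a bijection from $[n]$ to $V_2$.

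The requirement in Step 3 now reads
\[
i\to k\iff h_1^{-1}\varphi(i)\to h_2^{-1}\psi h_1(k)\qquad(i\in S,\ k\in[n])\,.
\]
By Property (iv), its unique solution is $\varphi=h_1|_S$ and $\psi=h_2h_1^{-1}$. The output has an edge $h_1(k)\to h_1(l)$ exactly when $k\to l$, and the vertices of $S$ receive their correct names.
\end{proof}

\section{Proof of Theorem~\ref{thm-negative}}\label{sec-negative}

We show that the observer cannot even determine the number of edges. Fix a vertex $a$ and a set $D$ of at least $\rho n$ vertices. Choose $b$ uniformly from $\N_a\cap D$, and let $G'$ be $G^*$ without the edge $a\to b$. (If $\N_a\cap D$ is empty, which has probability $o(1)$, let $G'=G^*$.) Write $P'$ for the transition matrix of $G'$, and $\Pb_G$ for the law of the observations when the graph is $G$.

\begin{lemma}\label{lem-reduction}
Suppose that $\E_b\TV(\Pb_{G^*},\Pb_{G'})=o(1)$ uniformly over admissible $G^*$. Then every estimator recovers $G^*\sim\mathcal G(n,p)$ with probability $o(1)$.
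\end{lemma}

\begin{proof}
The variable $|\N_a\cap D|$ is binomial with variance tending to infinity, so shifting it by $1$ changes its law by $o(1)$ in total variation. Given its size, the set is uniform both before and after the deletion. Hence the laws of $G'$ and $G^*$ are at distance $o(1)$.

Let $\widehat e$ be the number of edges of the estimator, and put $c_j=\Pb[\widehat e-|E(G^*)|=j]$. With data generated from $G'$, the event $\widehat e-|E(G')|=j$ has probability $c_j+o(1)$. With data generated from $G^*$, it has probability $c_{j-1}+o(1)$. The hypothesis gives $\sup_j|c_j-c_{j-1}|=o(1)$. Since $\sum_jc_j=1$, it follows that $c_0=o(1)$.
\end{proof}

\subsection{Key lemmas regarding likelihood ratios}

\begin{lemma}\label{lem-TV}
Suppose that $d\Qb'/d\Qb=\prod_j(1+\zeta_j)$, where the $\zeta_j$ form a finite martingale difference sequence under $\Qb$. If $\eta=\E_{\Qb}\sum_j\zeta_j^2$, then $\TV(\Qb,\Qb')\lesssim\eta^{1/3}$.
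\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. With probability at least $1-2\eta^{1/3}$, we have $|\sum_j\zeta_j|\le\eta^{1/3}$ and $\sum_j\zeta_j^2\le\eta^{2/3}$. The product is then at least $\exp(\sum_j\zeta_j-\sum_j\zeta_j^2)\ge1-2\eta^{1/3}$. Now use $\TV(\Qb,\Qb')=\E_{\Qb}(1-d\Qb'/d\Qb)_+$.
\end{proof}

Consider a fully observed transition from time $t$ to time $t+1$, and let $1+\zeta_t^\circ$ be its likelihood ratio for $P'$ against $P$. Since $P'\le2P$ entrywise, $|\zeta_t^\circ|\le1$. Let $m_b$ be the number of vertices in $\N_a$ that agree with $b$ at time $t$. The vertex $a$ takes this opinion with probability $m_b/d_a$ under $P$, and $(m_b-1)/(d_a-1)$ under $P'$. Under $P$ we therefore have
\begin{equation}\label{eq-chi}
\E\big[(\zeta_t^\circ)^2\mid\x t\big]=\frac{d_a-m_b}{m_b(d_a-1)^2}\,.
\end{equation}

Now let each transition use a prescribed one of $P$ and $P'$, with $P$ used from time $t$ to time $t+1$. The \emph{block at $t$} consists of $\x t,\x{t+1},\x{t+2}$, with one or both of the bits $x_b^{(t)}$ and $x_a^{(t+1)}$ erased. Let $1+\zeta_t$ be the factor by which the probability of the block, given $\x{t-1}$, changes when that one transition uses $P'$ instead. For $t=0$ there is no conditioning. Put $\theta_0=(\log n)^3/d$.

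\begin{lemma}\label{lem-block}
Let $t>L$. Condition on the process up to time $t-L-1$, and let $\theta$ be the minority density at that time.
\begin{enumerate}
\item[(a)] We have $\E\zeta_t^2\lesssim\theta/d+1/d^2$, and $\zeta_t=0$ if $\theta=0$.
\item[(b)] Let $\theta\ge\theta_0$. Then $\E\zeta_t^2\lesssim(\log n)^2/d^3$ if one bit is erased, and $\E\zeta_t^2\lesssim(\log n)^4/d^4$ if both are.
\end{enumerate}
For the uniform initialization, the bounds in (b) also hold unconditionally for $0\le t\le L$.
\end{lemma}

\begin{proof}
Let $1$ be the minority opinion. The variable $\zeta_t$ is the conditional expectation of $\zeta_t^\circ$ given the block and $\x{t-1}$. Thus $|\zeta_t|\le1$ and $\E\zeta_t^2\le\E(\zeta_t^\circ)^2$.

The right side of \eqref{eq-chi} is always $O(1/d)$. It is $O(1/d^2)$ unless $b$, or at least half of $\N_a$, holds opinion $1$. This exception has probability $O(\theta)$, by Lemma~\ref{lem-local} and Markov's inequality. At consensus, the right side vanishes. This proves (a).

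For (b), put $\xi=(\log n)/\sqrt{d\theta}=o(1)$. By Lemma~\ref{lem-local}, w.o.p.
\begin{equation}\label{eq-flat}
(Q\x s)_i=\theta(1+O(\xi))\qquad\text{for all }i\in[n],\ Q\in\{P,P'\},\ s\in\{t-1,t,t+1\}\,.
\end{equation}
Since $|\zeta_t|\le1$, we may ignore events of probability $n^{-\omega(1)}$.

Let $R_a$ be the ratio of the probabilities of $\x{t+2}$ given $\x{t+1}$ when $x_a^{(t+1)}$ is set to $1$ and when it is set to $0$. Let $R_b$ be the same ratio for $(x_i^{(t+1)})_{i\ne a}$ given $\x t$, with $x_b^{(t)}$ set to $1$ and to $0$. Neither ratio depends on the two erasable bits.

Given $\x{t+1}$ satisfying \eqref{eq-flat}, $\log R_a$ is a sum of at most $2d$ independent terms, one for each follower of $a$. Each term is the log-likelihood ratio of two Bernoulli laws, evaluated under one of them. Their parameters are $(1+o(1))\theta$ and differ by at most $2/d$. So each term is $O(1/(d\theta))$, with mean and variance $O(1/(d^2\theta))$. The same applies to $\log R_b$ given $\x t$. Bernstein's inequality shows that w.o.p.
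\begin{equation}\label{eq-R}
R_a=1+O(\xi)\,,\qquad R_b=1+O(\xi)\,.
\end{equation}

Condition on $\x{t-1}$, on the revealed coordinates of $\x t$, and on $(x_i^{(t+1)})_{i\ne a}$. These variables have the same law whichever matrix is used at time $t$. The conditional mean of $x_b^{(t)}$ is
\[
z=\begin{cases}x_b^{(t)}\,,&\text{if this bit is revealed},\\[2pt] \dfrac{z_0R_b}{1-z_0+z_0R_b}\,,&\text{if it is erased},\end{cases}\qquad\text{where }z_0=\Pb\big[x_b^{(t)}=1\mid\x{t-1}\big]\,.
\]
Under $P'$, the conditional mean of $x_a^{(t+1)}$ is $v'=(P'\x t)_a$, which does not involve $x_b^{(t)}$. Under $P$ it is $v=v'+(z-v')/d_a$. Consequently
\[
\zeta_t=\begin{cases}\dfrac{(v'-v)(x_a^{(t+1)}-v)}{v(1-v)}\,,&\text{if $x_a^{(t+1)}$ is revealed},\\[10pt]\dfrac{(v'-v)(R_a-1)}{1+v(R_a-1)}\,,&\text{if it is erased}.\end{cases}
\]

By \eqref{eq-flat} and \eqref{eq-R}, w.o.p.\ $v\asymp\theta$. Moreover $|v'-v|\lesssim\theta\xi/d$ if $x_b^{(t)}$ is erased, and $|v'-v|\lesssim(x_b^{(t)}+\theta)/d$ if it is revealed. If exactly one bit is erased and $y$ denotes the other, we obtain $|\zeta_t|\lesssim\xi(y+\theta)/d$. As $\E y\lesssim\theta$, this gives $\E\zeta_t^2\lesssim\xi^2\theta/d^2=(\log n)^2/d^3$. If both bits are erased, then w.o.p.\ $|\zeta_t|\lesssim\theta\xi^2/d=(\log n)^2/d^2$.

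For the uniform initialization and $t\le L$, the same proof applies with $\theta=1/2$, and with $z_0=1/2$ when $t=0$.
\end{proof}

\subsection{Completion of the proof}

Take $D=[n]$, and choose $a\notin S$ if $S\ne[n]$. Partition $\{0,\dots,T-1\}$ into
\[
\mathcal T_0=\{t:t\le L\}\,,\qquad\mathcal T_j=\{t>L:t\equiv j\bmod3\}\quad(j=1,2,3)\,.
\]
For $0\le j\le4$, let $\Qb_j$ be the experiment in which every trajectory uses $P'$ for the transitions starting at times in $\bigcup_{i<j}\mathcal T_i$, and $P$ for all others. The observations have law $\Pb_{G^*}$ under $\Qb_0$ and $\Pb_{G'}$ under $\Qb_4$. By Lemma~\ref{lem-reduction}, it is enough to compare consecutive experiments. In each comparison we may reveal more than the observer sees. We always reveal the independent randomness used for the initializations.

To compare $\Qb_0$ and $\Qb_1$, reveal everything. Under $\Qb_0$, the process does not depend on $b$. For any state, the average of $(d_a-m_b)/m_b$ over $b\in\N_a$ is $1$ if both opinions occur in $\N_a$, and $0$ otherwise. So by \eqref{eq-chi}, the quantity $\eta$ in Lemma~\ref{lem-TV} satisfies $\E_b\eta\lesssim M/d^2=o(1)$. The average total variation distance is therefore $o(1)$.

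Now compare $\Qb_j$ and $\Qb_{j+1}$ for $j\in\{1,2,3\}$. Since the scheme is incomplete, for each $t$ at least one of $x_b^{(t)}$ and $x_a^{(t+1)}$ is unobserved. Erase one such bit for each $t\in\mathcal T_j$, and reveal everything else up to time $T+2$. The blocks at $t\in\mathcal T_j$ occupy disjoint time intervals, and the state preceding each block is fully revealed. The initial states are the same functions of the revealed data in both experiments. Hence the likelihood ratio is the product of the factors $1+\zeta_t$ over all these blocks in all trajectories, and the $\zeta_t$ are martingale differences under $\Qb_j$.

By Lemma~\ref{lem-time}(a), each trajectory has in expectation $O(\min\{T,n\})$ rounds before consensus. Apply the same lemma from the first time that the minority density is below $\theta_0$. It shows that the expected number of rounds with minority density in $(0,\theta_0)$ is $O(\min\{T,n/d\}(\log n)^4)$. Lemma~\ref{lem-block} now gives
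\[
\eta\lesssim M\min\{T,n\}\frac{(\log n)^2}{d^3}+M\min\{T,n/d\}\frac{(\log n)^7}{d^2}\lesssim\frac1{\log n}\,,
\]
where we used $\min\{T,n\}\le d\min\{T,n/d\}$. Lemma~\ref{lem-TV} completes the proof.\qed

\section{Proof of Theorem~\ref{thm-truncated}}\label{sec-truncated}

\subsection{The lower bound}

We repeat the argument of Section~\ref{sec-negative} with $D=[n]\setminus S$ and $a\in D$. Both endpoints of the deleted edge are now hidden. Use three stages, given by the residue classes modulo $3$ of all of $\{0,\dots,T-1\}$, and erase both bits in each block.

In each trajectory, stop revealing just before the first block $t$ for which truncation has occurred by time $t-1$. This decision depends only on data already revealed, and the revealed data determine the observations. If a block at $t>L$ is included, then at time $t-L-1$ each opinion had at least $\rho n(\log n)^4/d\ge\theta_0n$ holders. Lemmas~\ref{lem-block}(b) and~\ref{lem-time}(a) give
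\[
\eta\lesssim M\min\{T,n\}\,\frac{(\log n)^4}{d^4}=o(1)
\]
in each stage. Part (a) follows from Lemmas~\ref{lem-TV} and~\ref{lem-reduction}.\qed

\subsection{The efficient algorithm}

Assume that $d\le n^{1/3-\delta}$ and, as before, that $M\le n^4$. We use only the times up to $\min\{T,n/(\log n)^3\}$. By Lemmas~\ref{lem-time} and~\ref{lem-local}, w.o.p.\ the density of ones is $1/2+o(1)$ at all these times, both in the population and in the panel. In particular, no truncation occurs. Cut each trajectory into segments of $L+3$ steps and discard the first. With $T_0=2(L+3)$, this leaves $K'\gtrsim d^4(\log n)^8$ segments.

Within a segment, count time from $0$, let $t=L+2$, and let $\widehat\theta$ be the average opinion of the panel at time $0$. We claim that w.o.p.
\begin{equation}\label{eq-start}
(P^\ell\x0)_i=\widehat\theta+O\big(n^{-1/2}\log n\big)\qquad(i\in[n],\ \ell\in\{t,t+1\})\,.
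\end{equation}
Indeed, $(P^\ell\x0)_i$ and $\widehat\theta$ are averages of $\x0$ with weights $O(1/n)$. Given the state $L+3$ rounds earlier, their means differ by at most $n^{-9}$. Lemma~\ref{lem-local} then gives \eqref{eq-start}. As in Section~\ref{sec-positive}, we may assume that every segment starts from a state with density $1/2+o(1)$ that satisfies \eqref{eq-start}.

For probability vectors $\nu,\nu'$ supported on $S$ and $e\in\{0,1\}$, consider the observable statistic
\[
Z_e(\nu,\nu')=\big(\nu\cdot\x{t+e}-\widehat\theta\big)\big(\nu'\cdot\x t-\widehat\theta\big)\,.
\]
Expand both factors in the orthogonal increments $x_w^{(s)}-(P\x{s-1})_w$. Given the start of the segment, we obtain
\begin{equation}\label{eq-cov}
\E Z_e(\nu,\nu')=\sum_{s=0}^{t-1}\sum_{w\in[n]}(\nu P^{s+e})(w)\,(\nu'P^s)(w)\,\sigma^2_{t-s}(w)+O\Big(\frac{(\log n)^2}n\Big)\,,
\end{equation}
where $\sigma_s^2(w)=\E\operatorname{Var}(x_w^{(s)}\mid\x{s-1})\le1/4$. By Lemma~\ref{lem-local}, $\sigma^2_{t-s}(w)=1/4-o(1)$ for $s\le1$. The error term in \eqref{eq-cov} is $o(d^{-3})$. We bound the terms with larger $s$ by Cauchy--Schwarz and the following consequence of \eqref{eq-l2}:
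\begin{equation}\label{eq-decay}
\|\nu P^s\|_2\lesssim\lambda^s\|\nu\|_2+d^{-3/2}n^{-\delta}\,.
\end{equation}

\noindent\textbf{Step 1: pairs in the panel}. Let $\nu,\nu'$ be the point masses at distinct $i,j\in S$. By Azuma's inequality, the average of $Z_e$ over the segments is w.o.p.\ within $(\log n)/\sqrt{K'}=o(d^{-2})$ of the average of its conditional means.

For $e=1$, the terms with $s\ge1$ in \eqref{eq-cov} are $O(\lambda^3)$. So $\E Z_1=(\frac14\mathbf 1\{i\to j\}+o(1))/d$, and thresholding recovers all edges inside $S$.

For $e=0$, if $\N_i\cap\N_j\ne\emptyset$ then $\E Z_0\ge(\frac14-o(1))/d^2$. Otherwise, the terms with $s\le1$ vanish. The term with $s=2$ then counts non-backtracking walks of length $4$, so it is $O(n^{\delta/10}(d^{-4}+n^{-1}))$. The remaining terms are $O(\lambda^6)$, and hence $\E Z_0=o(d^{-2})$. Thresholding recovers the undirected graph $\Gamma$ on $S$ that joins two vertices when they have a common out-neighbor.

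\noindent\textbf{Step 2: the sets of followers}. Each $E_k=\F_k\cap S$ is a clique of $\Gamma$ with at least $\rho d/2$ vertices. Let $h=2n^{\delta/10}$, which bounds the number of non-backtracking walks of each length $\ell\le3$ between two vertices. A vertex $j\in S\setminus E_k$ has at most $h$ neighbors in $E_k$, because each neighbor $i$ gives such a walk $j\to w\leftarrow i\to k$. So a clique that meets $E_k$ in more than $h$ vertices lies inside $E_k$.

Suppose that a clique with at least $\rho d/2$ vertices meets every $E_k$ in at most $h$ vertices. Then each pair in it has a common out-neighbor with at most $h^2$ of its other vertices. Since $h^2=o(d)$, we can greedily select eight of its vertices of which no three have a common out-neighbor. This contradicts Property (v). Thus every clique with at least $\rho d/2$ vertices lies inside some $E_k$.

Let $m=\lceil2/\delta\rceil$. A random $m$-tuple from $E_k$ has a common neighbor outside $E_k$ with probability at most $n(2h/(\rho d))^m<1$. So $E_k$ is the common closed neighborhood of some $m$-tuple. We list all common closed neighborhoods of $m$-tuples, keep those that are cliques with at least $\rho d/2$ vertices, and take the maximal ones under inclusion. This finds the family $\{E_k\}$ in polynomial time. For $k\in S$, the edges found in Step 1 tell us which member is $E_k$.

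\noindent\textbf{Step 3: all edges}. Fix $k\ne l$. Let $E_l'$ consist of the vertices of $E_l$ that receive no edge from $E_k$. This set is known from Steps 1 and 2. A removed vertex $j\ne k$ gives a non-backtracking walk $k\leftarrow i\to j\to l$, so $|E_l\setminus E_l'|\le h+1$. Take $e=1$, and let $\nu$ and $\nu'$ be uniform on $E_k$ and $E_l'$.

The term with $s=0$ in \eqref{eq-cov} vanishes by construction. By \eqref{eq-decay}, the terms with $s\ge2$ are at most a constant times
\[
\big(\lambda^3d^{-1/2}+d^{-3/2}n^{-\delta}\big)\big(\lambda^2d^{-1/2}+d^{-3/2}n^{-\delta}\big)=o(d^{-3})\,.
\]
The term with $s=1$ is a sum over the walks
\[
k\leftarrow i\to i'\to w\leftarrow j\to l\,,\qquad i\in E_k\,,\quad j\in E_l'\,,
\]
each with weight $(\frac14+o(1))/(d^3|E_k||E_l'|)$. Here $i'\ne j$, so backtracking occurs only when $i'=k$ or $w=l$. By Property (iii), there are at most $n^{\delta/10}(1+d^5/n)=o(d^2)$ walks with neither equality, and $O(dh)=o(d^2)$ with exactly one. The number with both is $|E_k||E_l'|$ if $k\to l$, and zero otherwise. Therefore
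\[
\E Z_1(\nu,\nu')=\big(\tfrac14\mathbf 1\{k\to l\}+o(1)\big)/d^3\,.
\]

By Lemma~\ref{lem-local} and \eqref{eq-start}, $|Z_1|\lesssim(\log n)^2/d$ w.o.p. Truncate at this level and apply Azuma's inequality. W.o.p.\ the average over the segments has error $O((\log n)^3/(d\sqrt{K'}))=o(d^{-3})$. The sets $E_k$ and $E_l'$ are functions of $G^*$ alone, so the same segments can be used in all three steps. Thresholding at $1/(8d^3)$ recovers every edge.\qed

\section{Proof of Theorem~\ref{thm-init}}

\begin{proof}[Proof of (b)]
Use the parameters of Section~\ref{sec-positive}, and start every trajectory from a fixed state with $\lfloor n\theta_*\rfloor$ ones. Let $T_0=2L_*$. By Lemma~\ref{lem-time}(b) and \eqref{eq-panel}, each trajectory w.h.p.\ contains $\Omega(\min\{T,n\theta_*/\log n\})$ samples. By Markov's inequality, the total is w.h.p.\ at least a constant times
\[
\frac\gamma{\log n}\,M\min\{T,n/d\}\ge\frac{d^2\gamma^{-9}}{\log n}\,,
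\]
which exceeds $4K$. Now apply Proposition~\ref{prop-algorithm}.
\end{proof}

\begin{proof}[Proof of (a)]
Let $G^*\sim\mathcal G(n,p)$ and fix a vertex $a$. Let $B$ be a uniformly random subset of $\N_a$ of size $m=\lfloor d_a/2\rfloor$, independent of the observations given $G^*$. Let $\mathcal S$ denote the side information consisting of $B$, $d_a$ and the sets $\N_i$ for $i\ne a$.

Define a reference experiment $\Qb_{\mathcal S}$ with the same initialization rule and the same updates at all vertices other than $a$. At consensus, $a$ keeps the common opinion. Otherwise it takes opinion $1$ with probability $(Z+1)/(m+2)$, where $Z$ is the current number of ones in $B$. This is Laplace's add-one rule, and the next estimate is the classical bound on its risk.

Fix $G^*$ and a state with $k\ge1$ ones in $\N_a$. Vandermonde's identity gives
\[
\E_B\frac1{Z+1}\le\frac{d_a+1}{(k+1)(m+1)}\le\frac{d_a}{k(m+1)}\,.
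\]
The same bound holds for zeros. By Jensen's inequality, the Kullback--Leibler divergence of the true update of $a$ from the reference update has mean over $B$ at most $\log\frac{m+2}{m+1}\le\frac1{m+1}$. Under $\Pb_{G^*}$ the states do not depend on $B$, even when the initialization is adaptive. For admissible $G^*$, the chain rule and Lemma~\ref{lem-time}(a) therefore give
\[
\E_B\operatorname{KL}(\Pb_{G^*}\,\|\,\Qb_{\mathcal S})\lesssim M\min\{T,n\}/d\le cd\log n\,.
\]
Let $\Lambda=d\Pb_{G^*}/d\Qb_{\mathcal S}$ and $y=\frac\delta6d\log n$. The mean of $(\log\Lambda)_+$ exceeds the divergence by at most $1$. So if $c$ is small, Markov's inequality gives $\Pb[\Lambda>e^y]\le0.05+o(1)$.

Given $\mathcal S$ with $|d_a-d|\le\lambda d$, the set $\N_a$ is uniform over $\binom{n-1-m}{d_a-m}\ge e^{2y}$ possibilities, by \eqref{eq-d}. Data drawn from $\Qb_{\mathcal S}$ are independent of this choice, so with such data any estimator succeeds with probability at most $e^{-2y}$. In the true experiment, the probability of succeeding with $\Lambda\le e^y$ is therefore at most $e^{-y}+o(1)$. The total success probability is at most $0.05+o(1)$.
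\end{proof}

\appendix

\section{On admissibility}\label{app-admissible}

We verify that $G^*\sim\mathcal G(n,p)$ has each property in Definition~\ref{def-admissible} w.h.p. Property (i) follows from Chernoff's bound.

\noindent\textbf{Property (ii)}. We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tro12}. Let $Z_j$ be independent centered $n\times n$ matrices of norm at most $1$, and suppose that $\sum_j\E Z_jZ_j^{\top}$ and $\sum_j\E Z_j^{\top}Z_j$ have norm at most $d$. Then
\[
\Pb\Big[\Big\|\sum_jZ_j\Big\|_{\rm op}\ge y\Big]\le2n\exp\Big(-\frac{y^2}{2d+2y/3}\Big)\,.
\]
Apply this to the entries of the adjacency matrix $A$, with $y=\lambda d$. Since $\E A=p(J-I)$, w.h.p.\ $\|A-pJ\|_{\rm op}\le\lambda d+1$. With $\Delta=\operatorname{diag}(d_i)$ we have
\[
P-J/n=\Delta^{-1}(A-pJ)+(d\Delta^{-1}-I)J/n\,,
\]
and (ii) follows from (i).

\noindent\textbf{Property (iii)}. We use the standard moment method for counting extensions. Fix the endpoints and $\ell$, and let $Z$ be the number of walks. Condition on the presence of a set $H$ of $O(1)$ edges. Call a vertex \emph{new} if it is neither an endpoint of the walk nor incident to $H$.

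There are $O(1)$ walks inside $H$. Consider a potential walk with $e\ge1$ distinct edges outside $H$. Each new vertex is first entered along an edge outside $H$ that has not been used before. The walk cannot end there or backtrack, so the next edge is also of this kind. The last edge of this kind therefore does not enter a new vertex for the first time, and the walk has at most $e-1$ new vertices. Such walks contribute $O(n^{e-1}p^e)=O(d^\ell/n)$ to the conditional mean of $Z$.

The conditional mean is thus $O(1+d^\ell/n)$. By induction, $\E Z^j\le C_j(1+d^\ell/n)^j$ for every fixed $j$. Markov's inequality with $j=\lceil30/\delta\rceil$ and a union bound give (iii).

\noindent\textbf{Property (iv)}. Suppose that $\varphi$ and $\psi$ move $m\ge1$ points in total. There are at most $(2n)^{2m}$ such pairs of maps. The injection $(i,k)\mapsto(\varphi(i),\psi(k))$ moves at least $\rho nm/2$ pairs, of which at most $m$ have $i=k$. We can greedily choose a third of the others so that all chosen pairs and their images are distinct. The required equalities of adjacency entries are then independent, and each has probability at most $1-p$. So they all hold with probability $e^{-\Omega(dm)}$. Summing over the maps and over $m$ gives $o(1)$.

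\noindent\textbf{Property (v)}. A forbidden configuration has $28$ distinct common out-neighbors, one for each pair, and hence $56$ distinct edges. The expected number of configurations is at most $n^8(np^2)^{28}\le n^{8-28/3}=o(1)$.

\section{Deferred proofs from Section 2}\label{app-dynamics}

\begin{proof}[Proof of Lemma~\ref{lem-local}]
This is a weighted form of the global-to-local argument in \cite{DHS25}. The sequence $Z_j=\nu Q_{\ell-1}\cdots Q_j\x j$, $0\le j\le\ell$, is a martingale from $\mu$ to $\nu\cdot\x\ell$. The estimate of $\mu$ holds because the entries of $Q_{\ell-1}\cdots Q_0$ are $(1+O(\lambda))/n$.

Let $m=\|\nu\|_\infty$. By the bound on column sums, given $\x j$ the variable $Z_{j+1}$ is a sum of independent variables in $[0,2m]$ with mean $Z_j$. Bernstein's inequality shows that w.o.p.
\[
|Z_{j+1}-Z_j|\lesssim\sqrt{mZ_j}\,\log n+m(\log n)^2\,.
\]
By induction $Z_j\lesssim\mu+m(\log n)^2$, and summing the $O(1)$ increments proves the claim. For the uniform initialization, $\mu=\|\nu\|_1/2$, and we treat the sampling of $\x0$ as one more step.
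\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-time}]
Fix a large horizon $N$. Let $\pi_N$ be uniform and set $\pi_t=\pi_{t+1}Q_t$. All entries of all $\pi_t$ are $(1+O(\lambda))/n$, and $W_t=\pi_t\cdot\x t$ is a martingale.

For (a) we use the binary entropy $\mathsf H$ as a potential, as in the classical computation of Wright--Fisher absorption times; see \cite{Ald13} for related bounds on consensus times. Condition on a state at time $t$ in which, by symmetry, the ones have density $\vartheta\in[1/n,1/2]$. Put $v=Q_t\x t$ and $I=W_{t+1}-W_t$. Then $\sum_iv_i=(1+o(1))\vartheta n$, while \eqref{eq-l2} gives $\sum_iv_i^2\le\vartheta n(\sqrt\vartheta+4\lambda)^2\le0.6\,\vartheta n$. Hence
\[
\E I^2=\sum_i\pi_{t+1}(i)^2v_i(1-v_i)\asymp\frac\vartheta n\,,\qquad\E I^4\le3(\E I^2)^2+\frac4{n^2}\E I^2\lesssim\Big(\frac\vartheta n\Big)^2\,.
\]
By the Paley--Zygmund inequality, $|I|\gtrsim\sqrt{\vartheta/n}$ with probability bounded below. We have $\mathsf H''(w)\le-1/w$, $W_t\lesssim\vartheta$ and $\sqrt{\vartheta/n}\le\vartheta$. Taylor's formula therefore gives
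\[
\mathsf H(W_t)-\E\,\mathsf H(W_{t+1})\ge\E\,\frac{I^2}{2(W_t+|I|)}\gtrsim\frac1n\,.
\]
So the expected number of rounds before both consensus and time $N$ is $O(n\mathsf H(W_0))=O(n\theta\log(1/\theta))$. Letting $N\to\infty$ proves (a).

For (b), let $1$ be the initial minority opinion. In every state $\E[I^2\mid\x t]\le2W_t/n$. Thus $\E(W_t-W_0)^2\lesssim t\theta/n\le\theta^2/\log n$ for $t\le n\theta/\log n$. Doob's maximal inequality gives (b).

For the uniform initialization, $W_t-1/2$ is a sum of $n(t+1)$ martingale differences, each at most $2/n$ in absolute value. By Azuma's inequality and a union bound, w.o.p.\ it is at most $(\log n)^{-1/2}$ in absolute value for all $t\le n/(\log n)^3$.
\end{proof}

\end{document}
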